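# Sharp Thresholds for the Identifiability of Mixtures of Multinomial Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, Loh and Liang proved that a mixture of two multinomial logistic (MNL) models on $n\ge4$ items is generically identifiable from choices on slates of size three. We determine how many components such data can identify: a mixture with $k$ components is generically identifiable if and only if $k\le (n-1)(n-2)/3$. For slates of any fixed size $s\ge3$ and all large $n$, the exact condition is $kn\le (s-1)\binom ns$. For large $n$ we also treat known mixing probabilities, where our bound holds for every weight vector, including the uniform one. The proofs move the components to complex poles of the choice probabilities, which turns identifiability into a packing problem. They use no computer algebra.

## 1 Introduction

A common form of preference data records which item a user picks from a small slate. The MNL model explains such choices by one score per item, and a population with several types of users is described by a mixture of MNL models. When users are anonymous, only the aggregate choice probabilities on each slate are observed. Before estimating a mixture from these data, one needs to know whether they determine it.

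They do not always do so [1, 2], so the natural question is whether they do for almost all parameters. Zhang, Zhang, Loh and Liang [3] gave a positive answer for mixtures with two components in three models: Bradley–Terry–Luce, Plackett–Luce (PL), and MNL with 3-slates. They proposed the case of more components as a direction for future work. We solve that problem for MNL models with 3-slates and extend the solution to larger slates.

### 1.1 Our results and contributions

A mixture of $k$ MNL models on $n$ items has $kn-1$ free parameters, and the slates of size $s$ supply $(s-1)\binom ns$ free probabilities. We show that one surplus equation is enough.

**Theorem (Informal).** *A mixture of $k$ MNL models is generically identifiable from the slates of size $s$ exactly when $kn\le(s-1)\binom ns$. This holds for all $n\ge4$ if $s=3$, and for all sufficiently large $n$ if $s\ge4$.*

For example, 3-slates on ten items identify 24 components, and not 25. Our contributions are as follows.

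1. We find the exact threshold for 3-slates (Theorem 4.1). The case $k=2$ is the MNL theorem of [3].
2. We find it for every fixed slate size and large $n$, and we allow arbitrary smaller slates to be observed as well (Theorem 4.2).
3. With known mixing probabilities, we prove that one surplus equation suffices for every weight vector when $n$ is large (Theorem 4.3). The method of [3] needs a separate computation for each weight vector.

### 1.2 Literature review and comparisons

**Mixtures of ranking models.** The closest work is [3]. Chierichetti, Kumar and Tomkins [1] studied uniform mixtures of two MNL models, using pairs together with triples. Tang [4] allowed unequal weights and listed more than two components as an open problem. Zhao, Piech and Xia [5] proved generic identifiability of PL mixtures with up to $\lfloor (n-2)/2\rfloor!$ components for $n\ge6$. Their data are complete rankings, which are much richer than choices from small slates. Zhao and Xia [2] showed that short partial orders cannot identify every mixture. See [6] for a recent survey. We know of no earlier exact threshold for choices from slates of a fixed size $s\ge3$.

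**Algebraic geometry for identifiability.** Mixtures with unknown weights are points of secant varieties. Our criterion for them (Theorem 3.1) is the theorem of Chiantini and Ciliberto that the absence of weak defectivity implies identifiability [7, 8]. Lemma A.1 is their bound on the span of a contact locus [7], which goes back to Terracini. We include short proofs of both.

Other general tools stop short of the threshold. The bound of Taveira Blomenhofer and Casarotti [9] assumes an irreducible group representation and gives up a number of components equal to the dimension of the cone. The criterion of Massarenti and Mella [10] needs room for one more component.

Our induction on the number of items is in the spirit of the Horace method [11, 12]. Reducing a secant problem to a packing problem is an idea familiar from Draisma [13]. Our monodromy argument for known weights follows the proof of the classical general position theorem [14, Chapter III]. The new ingredients are the degenerations at poles and the exact packings that they permit.

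## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a(S)=\sum_{i\in S}a_i$. The restriction of a vector $a$ to $S$ is $a|_S$, and $e_i$ is a standard basis vector. A *general* point is one outside a proper Zariski closed subset. The real points of such a subset have Lebesgue measure zero.

### 2.1 The MNL model

**Probabilistic model.** Let $\mathcal H$ be a family of subsets of $[n]$, called slates, with sizes between $2$ and $s$. Throughout, $3\le s<n$ and $\mathcal H$ contains all sets of size $s$. A mixture has positive weights $w_1,\dots,w_k$ with sum one, and positive score vectors $a^1,\dots,a^k$, each defined up to scale. We observe
$$
\mathbb P[i\text{ is chosen from }S]=\sum_{r=1}^k w_r\frac{a^r_i}{a^r(S)},\qquad i\in S\in\mathcal H. \tag{1}
$$
The number of free probabilities is
$$
M=\sum_{S\in\mathcal H}(|S|-1).
$$

**Linear structure.** Let $X\subset\mathbb P^{n-1}(\mathbb C)$ be the set where $a(S)\neq0$ for all slates $S$. Let $V$ be the space of functions on $X$ spanned by the $a_i/a(S)$, $i\in S\in\mathcal H$. Each $f\in V$ has the form $\sum_S\ell_S(a)/a(S)$, where $\ell_S$ is a linear form in $a|_S$.

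Define the *block* of $S$ to be
$$
Z_S=\{z\in\mathbb C^S: z(S)=0\}.
$$
The restriction of $\ell_S$ to $Z_S$ is the residue of $f$ along $a(S)=0$. Hence $z\in Z_S$ defines a functional $f\mapsto\ell_S(z)$ on $V$. The residues can be prescribed independently, and they all vanish only if $f$ is constant. Thus $\dim V=M+1$, and $\bigoplus_SZ_S\subset V^*$ is the annihilator of the constants.

Let $x:X\to V^*$ be the evaluation map. It is an injective immersion, since the ratios $a_i/a_j$ are quotients of functions in $V$. The data (1) are equivalent to the vector $\sum_rw_rx(a^r)$. Put
$$
T^\circ(a)=\operatorname{im}dx(a),\qquad T(a)=\mathbb Cx(a)+T^\circ(a).
$$
These spaces have dimensions $n-1$ and $n$. A function $f$ is annihilated by $T^\circ(a)$ when $df(a)=0$, and by $T(a)$ when also $f(a)=0$.

### 2.2 Generic identifiability

The model is *generically identifiable with unknown weights* if, for almost all weights and scores, every mixture with at most $k$ components and the same probabilities (1) has the same mixing measure $\sum_rw_r\delta_{a^r}$.

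It is *generically identifiable with known weights $w$* if the same holds for almost all scores when both mixtures have weights $w$. All our positive results remain true when the competing mixture has complex parameters.

If the number of free parameters exceeds $M$, generic identifiability fails. Indeed, the map (1) has locally constant rank outside a null set, so almost every parameter lies on a fiber of positive dimension.

## 3 A framework for generic identifiability of MNL mixtures

We state two criteria and then a tool for verifying them. The proofs are in Appendix A.

### 3.1 Criteria

**Assumption 1.** There are points $a^1,\dots,a^k\in X$ such that the spaces $T(a^r)$ impose $kn$ independent conditions on $V$, and some $f\in V$ satisfying these conditions has a nonsingular Hessian at $a^1$.

**Assumption 1°.** The same holds with $T^\circ$ in place of $T$ and $k(n-1)$ in place of $kn$.

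**Assumption 2.** We have $n\ge2s$, and in the model consisting of all $s$-slates on $n-s+1$ items, $T^\circ(a)\cap T^\circ(b)=0$ for general $a,b$.

Assumption 1 implies Assumption 1°. Each of these two implies the same statement for smaller $k$.

**Theorem 3.1** ([8]). *Under Assumption 1, the model is generically identifiable with unknown weights.*

**Theorem 3.2.** *Under Assumptions 1° and 2, the model is generically identifiable with known weights $w$, for every positive weight vector $w$.*

### 3.2 Tangent spaces at poles

A *limit space* is a limit of spaces $T(a)$ in the Grassmannian, or of spaces $T^\circ(a)$ when the weights are known. To verify Assumption 1 or 1°, we may use limit spaces for the components other than the first. This is because independence persists under perturbation, and the common kernel of independent conditions varies continuously.

A *flower* consists of a *core* $C\subset[n]$, an ordering $v_1,\dots,v_g$ of the remaining items, called *petals*, and slates $S_j=D_j\cup\{v_j\}$ with $D_j\subseteq C$. We require that:

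* the sets $D_j$ cover $C$, and each $D_j$ with $j\ge2$ meets an earlier one;
* no other slate $S$ has $a(S)$ identically zero on $L=\{a\in\mathbb C^n:a(S_j)=0\text{ for all }j\}$.

The core coordinates parametrize $L$. The second requirement is automatic if all slates have the same size. To see this, write an indicator vector as a combination of the indicators of the $S_j$; the petal coordinates force every coefficient to be $0$ or $1$.

For $q\in L$, put
$$
P_j(q)=\operatorname{span}\big(q|_{S_j},\ e_i-e_{v_j}: i\in D_j\setminus(D_1\cup\dots\cup D_{j-1})\big)\subseteq Z_{S_j}.
$$

**Lemma 3.3.** *Fix a flower.*

1. *For general $q\in L$, the space $\bigoplus_jP_j(q)$ is a limit of spaces $T^\circ(a)$.*
2. *Let $\eta$ be a linear form on $L$ that is not a multiple of a core coordinate. Let $\mathcal T$ be the set of slates with $a(S)=c_S\eta$ on $L$ for some $c_S\ne0$, and suppose that one of them meets $C$. For general $q\in L$ with $\eta(q)=0$, the space*
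$$
\bigoplus_jP_j(q)\ \oplus\ \mathbb C\sum_{S\in\mathcal T}q|_S/c_S
$$
*is a limit of spaces $T(a)$.*

We call the last vector the *closing vector*. Apart from it, these limit spaces split along the blocks, so their independence can be checked one slate at a time.

## 4 Generic identifiability of mixtures of MNL models

Table 1 summarizes the results. The complete proofs are in Appendix B.

**Table 1: Summary of results.**

| Data | Weights | Previous work | This paper |
|---|---|---|---|
| 3-slates, $n\ge4$ | unknown | $k=2$ [3] | iff $k\le(n-1)(n-2)/3$ |
| $s$-slates, large $n$ | unknown | $k=2$, $s=3$ [3] | iff $kn\le(s-1)\binom ns$ |
| $s$-slates and any smaller slates, large $n$ | unknown | $k=2$, $s=3$ [3] | yes if $kn-1<M$, no if $kn-1>M$ |
| $s$-slates and any smaller slates, large $n$ | known | $k=2$, $s=3$ [1, 3, 4] | for every $w$: yes if $k(n-1)<M$, no if $k(n-1)>M$ |

### 4.1 Unknown mixing probabilities

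**Theorem 4.1.** *Let $n\ge4$ and let $\mathcal H$ consist of all 3-slates. A mixture of $k$ MNL models is generically identifiable with unknown weights if and only if $k\le(n-1)(n-2)/3$.*

*Proof sketch.* We add one item at a time. Each old component imposes one condition on the slates containing the new item, and flowers for the new components impose the rest. The function $f$ of Assumption 1 is inherited from the previous step, so the general Hessian has corank at most one. Corank one would produce singular curves whose span is too large for Lemma A.1. ∎

**Theorem 4.2.** *For every $s\ge3$ there is $n_0(s)$ such that the following holds for $n\ge n_0(s)$. Let $\mathcal H$ consist of all $s$-slates and any family of smaller slates. A mixture of $k$ MNL models is generically identifiable with unknown weights if $kn\le M$, and is not if $kn\ge M+2$. If there are no smaller slates, it is generically identifiable if and only if $kn\le(s-1)\binom ns$.*

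*Proof sketch.* We reserve about $n/2$ slates that carry an explicit function with a nonsingular Hessian. The other $k-1$ components become flowers with random cores. Hall's theorem assigns their petals to slates without exceeding the dimension of any block. ∎

**Remark.** In a PL ranking of $S$, item $i$ is first and item $j$ is second with probability $a_j/a(S\setminus\{i\})-a_j/a(S)$. So top-two lists from all $s$-slates are equivalent to choices from all slates of sizes $s-1$ and $s$. Theorem 4.2 therefore applies to these PL data, with $M=(s-1)\binom ns+(s-2)\binom n{s-1}$.

### 4.2 Known mixing probabilities

The preceding theorems say nothing about a prescribed weight vector, since the mixtures with those weights form a null set.

**Theorem 4.3.** *Let $w$ be any positive weight vector with $k$ entries.*

1. *In the setting of Theorem 4.2, the model is generically identifiable with known weights $w$ if $k(n-1)<M$, and is not if $k(n-1)>M$.*
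2. *For 3-slates and every $n\ge6$, it is generically identifiable with known weights $w$ if $k\le(n-1)(n-2)/3$.*

*Proof sketch.* The same packings verify the assumptions of Theorem 3.2. For that theorem, a second solution would give a linear relation among the critical points of a general $f\in V$. Their monodromy group is doubly transitive, which rules out such a relation. ∎

## 5 Conclusion and discussion

Choices from slates of a fixed size $s\ge3$ generically identify $\Theta(n^{s-1})$ MNL components, and the parameter count gives the exact number.

Three points remain open. We have not computed $n_0(s)$, and we do not know whether $n\ge s+1$ suffices when $s\ge4$. We do not decide the cases with exactly as many parameters as equations; for unknown weights and a single slate size, these cases do not occur. Finally, our results concern exact probabilities and give no bounds on sample size or running time.

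# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Let $U\subseteq V$ be a subspace on which $k$ general spaces $T(a^r)$ impose $kn$ independent conditions. Let $O\subseteq X^k$ be the open set where they do. For $\mathbf a=(a^1,\dots,a^k)\in O$, let $K(\mathbf a)\subseteq U$ be their common kernel.

The pairs $(\mathbf a,f)$ with $f\in K(\mathbf a)$ form a vector bundle $E$ over $O$. It is irreducible of dimension $\dim U-k$, and invariant under permutations of the points. Hence at a general point of $E$, the Hessians $H_r$ of $f$ at the points $a^r$ all have the same corank $\gamma$.

**Lemma A.1** ([7]). *For general $(\mathbf a,f)\in E$, the germ $\Gamma_r$ of $\{f=0,\ df=0\}$ at $a^r$ has dimension $\gamma$. The evaluations at all points of $\Gamma_1,\dots,\Gamma_k$ lie in a subspace $\Lambda\subseteq U^*$ of dimension $k(\gamma+1)$.*

*Proof.* The tangent space of $E$ consists of the $(u_1,\dots,u_k,g)$ with $g(a^r)=0$ and $dg(a^r)+H_ru_r=0$ for all $r$. So the differential of the projection $\pi:E\to U$ has kernel $\bigoplus_r\ker H_r$, and its image has codimension $k(\gamma+1)$. Let $\Lambda$ be the annihilator of this image. It contains the evaluations at the $a^r$.

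By the constant rank theorem, the fiber of $\pi$ is locally a manifold of dimension $k\gamma$, along which the image of $d\pi$ is constant. This fiber is $\prod_r\Gamma_r$, and each factor has dimension at most $\gamma$. Both claims follow. ∎

*Proof of Theorem 3.1.* Take $U=V$. Assumption 1 gives $\gamma=0$ and $kn\le M$. Let $Y$ be the closure of $\pi(E)$. For $(\mathbf a,f)$ in a dense open subset $E'\subseteq E$, the variety $Y$ is smooth at $f$ and
$$
(T_fY)^\perp=\operatorname{span}\big(x(a^1),\dots,x(a^k)\big). \tag{2}
$$

We use the trisecant lemma [7]: if an irreducible variety of dimension $m$ spans $\mathbb P^M$ and $k\le M-m$, then the span of $k$ general points of the variety meets it only in those points. It applies here because $k\le M-(n-1)$. Choose a dense open set $O'$ inside the projection of $E'$ to $O$ on which this conclusion holds.

Let $\Phi(w,\mathbf a)=\sum_rw_rx(a^r)$ on $\mathbb C^k\times X^k$, and let $\sigma$ be the closure of its image. On $(\mathbb C^*)^k\times O'$ the map $\Phi$ is an immersion, so $\dim\sigma=kn$. The complement of this set has smaller dimension. Hence, outside a proper closed subcone of $\sigma$, every point $z$ is smooth and has all its preimages in $(\mathbb C^*)^k\times O'$.

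Let $(w,\mathbf a)$ and $(w',\mathbf b)$ be preimages of such a point $z$. Then $K(\mathbf a)=(T_z\sigma)^\perp=K(\mathbf b)$. For general $f$ in this space, both $(\mathbf a,f)$ and $(\mathbf b,f)$ lie in $E'$. By (2), the two tuples have the same span. The trisecant lemma shows that they agree up to order, and linear independence gives equality of the weights.

The excluded parameters lie in a proper closed set that is invariant under scaling $w$. It meets $\{\sum_rw_r=1\}$ in a proper subvariety, whose real points form a null set. ∎

### A.2 Proof of Theorem 3.2

The variety $\{(a,f)\in X\times V:df(a)=0\}$ is a vector bundle over $X$, so it is irreducible of dimension $\dim V$. By Assumption 1°, it dominates $V$. It is therefore a finite connected covering over a dense open subset of $V$. The fiber over $f$ is the set $\Omega(f)$ of critical points of $f$.

**Lemma A.2.** *The monodromy group acts doubly transitively on $\Omega(f)$.*

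*Proof.* Its orbits on ordered pairs of distinct points correspond to the irreducible components of the covering formed by the triples $(a,b,f)$ with $a\ne b$ in $\Omega(f)$. Fix such a component. Let its image in $X^2$ have codimension $c$, and let $j=\dim(T^\circ(a)\cap T^\circ(b))$ at a general point of the image. Counting dimensions gives
$$
\dim V\le\big(2(n-1)-c\big)+\big(\dim V-2(n-1)+j\big),
$$
so $c\le j$. It suffices to prove $j=0$. The component is then dense in the vector bundle over the pairs with independent tangent spaces, so it is unique.

Each of $a$ and $b$, taken alone, is general in $X$. Suppose that $0\ne y\in T^\circ(a)\cap T^\circ(b)$. In logarithmic coordinates, write $y=dx(a)v=dx(b)v'$, where $v,v'\in\mathbb C^n$ are defined modulo constant vectors. The component of $y$ in $Z_S$ has entries
$$
y_{S,i}=\frac{a_i}{a(S)}\Big(v_i-\frac{\sum_{l\in S}a_lv_l}{a(S)}\Big).
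$$
It vanishes exactly when $v$ is constant on $S$, and likewise for $v'$.

We claim that $y_S\ne0$ for every $s$-slate $S$. Otherwise, after shifting $v$, the set $I=\{i:v_i=0\}$ has at least $s$ elements and is not $[n]$. Then $v'$ is also constant on $I$, and we shift it to vanish there. For $u\notin I$, an $(s-1)$-set $D\subset I$ and $i\in D$, the slate $D\cup\{u\}$ gives
$$
\frac{a_ia_uv_u}{(a(D)+a_u)^2}=\frac{b_ib_uv'_u}{(b(D)+b_u)^2}\ne0.
$$
Since $s-1\ge2$, the vectors $a|_I$ and $b|_I$ are proportional, and we rescale them to be equal. Then $a_uv_u(t+b_u)^2=b_uv'_u(t+a_u)^2$ for at least three distinct values $t=a(D)$. This forces $a_u=b_u$ for every $u\notin I$. So $a=b$, a contradiction.

By the claim, the intersection injects into any one block of dimension $s-1$. Hence $c\le j\le s-1$. On the affine cone over the image of the component in $\mathbb C^n\times\mathbb C^n$, some $2n-c$ coordinates are algebraically independent. So the restriction of $(a,b)$ to some set of $n-s+1$ items is a general pair. The components of $y$ on the $s$-slates inside that set are nonzero, which contradicts Assumption 2. Thus $j=0$. ∎

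*Proof of Theorem 3.2.* Fix $w$, put $\Phi(\mathbf a)=\sum_rw_rx(a^r)$, and let $\sigma$ be the closure of its image. Let $K^\circ(\mathbf a)$ be the space of functions critical at all the $a^r$. By Assumption 1°, irreducibility and symmetry, there is a dense open set $O'\subseteq X^k$ on which $\Phi$ is an immersion and a general $f\in K^\circ(\mathbf a)$ has nonsingular Hessians at all $k$ points.

As before, for general $\mathbf a$ the point $\Phi(\mathbf a)$ is smooth on $\sigma$, and every $\mathbf b$ with $\Phi(\mathbf b)=\Phi(\mathbf a)$ lies in $O'$. So there is a local biholomorphism $\psi$ with $\psi(\mathbf a)=\mathbf b$ and $\Phi\circ\psi=\Phi$. Comparing tangent spaces of $\sigma$ gives $K^\circ(\psi(\mathbf a'))=K^\circ(\mathbf a')$ near $\mathbf a$.

Take a general $f\in K^\circ(\mathbf a)$. Every $g\in V$ near $f$ has a tuple $\mathbf a(g)$ of critical points near $\mathbf a$, depending holomorphically on $g$. The tuple $\mathbf b(g)=\psi(\mathbf a(g))$ also consists of critical points of $g$, and
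$$
\sum_rw_rx(a^r(g))-\sum_rw_rx(b^r(g))=0. \tag{3}
$$

Consider the constant coefficient vectors $(c_\omega)$ for which $\sum_{\omega\in\Omega(g)}c_\omega x(\omega)=0$ holds identically near a general $g$. By analytic continuation, they form a subspace invariant under monodromy. Relation (3) gives such a vector with sum zero.

For a doubly transitive group, the vectors with sum zero form an irreducible representation. If the vector from (3) were nonzero, every vector with sum zero would therefore be a relation. This would give $x(\omega)=x(\omega')$ for distinct critical points, contradicting injectivity of $x$. So the two mixing measures in (3) coincide. Letting $g\to f$ finishes the proof. ∎

### A.3 Proof of Lemma 3.3

Use the coordinates $a|_C$ and $\varepsilon_j=a(S_j)$, and put $\iota_j(a)=\sum_{i\in D_j}a_i(e_i-e_{v_j})\in Z_{S_j}$. Since $a|_{S_j}=\iota_j(a)+\varepsilon_je_{v_j}$, we have
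$$
x(a)=\sum_j\frac{\iota_j(a)}{\varepsilon_j}+x_0(a),
$$
where $x_0$ has poles only along the other slates. In particular, $x_0$ is regular at a general $q\in L$.

Let $a\to q$ with $\varepsilon_j/\varepsilon_{j+1}\to0$ for all $j$. For $i\in C$, let $j(i)$ be the first index with $i\in D_{j(i)}$. Then
$$
-\varepsilon_j^2\,\partial_{\varepsilon_j}x\to q|_{S_j},\qquad
\varepsilon_{j(i)}\,\partial_{a_i}x\to e_i-e_{v_{j(i)}}\in Z_{S_{j(i)}},\qquad
x+\sum_j\varepsilon_j\partial_{\varepsilon_j}x\to x_0(q).
$$
When the core coordinates of $q$ are nonzero, $\dim P_1=|D_1|$. For $j\ge2$, $\dim P_j$ is one more than the number of new items in $D_j$. These dimensions add up to $n-1$, which proves part 1.

The functional $x_0(q)$ takes the value $1$ on the constant function $1$. So $\bigoplus_jP_j(q)\oplus\mathbb Cx_0(q)$ has dimension $n$ and is a limit of spaces $T(a)$. Now let $q$ tend, within $L$, to a general point of $\{\eta=0\}$. Then $\eta(q)x_0(q)$ tends to the closing vector, which is nonzero and supported on other blocks than the $P_j$. Limit spaces form a closed set, so part 2 follows. ∎

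## B Proofs for Section 4

First consider the negative statements. They follow from the dimension count in Section 2.2, once we exclude $kn=M+1$ for a single slate size. Since $n$ divides $s\binom ns$, it divides $sM$ when $M=(s-1)\binom ns$. If $n$ also divided $M+1$, it would divide $s$, which is impossible as $s<n$.

It remains to verify the assumptions of Section 3.

### B.1 Slates of size three

Let $V_m$ be the space $V$ for the triples in $[m]$, and put $k_m=\lfloor(m-1)(m-2)/3\rfloor$. Then
$$
\dim V_m=\begin{cases}mk_m+1,&3\nmid m,\\ mk_m+1+2m/3,&3\mid m.\end{cases}
$$
The functions in $V_m$ that do not depend on $a_m$ form $V_{m-1}$. Its annihilator is
$$
R_m=\bigoplus_{S\ni m}Z_S,\qquad\dim R_m=(m-1)(m-2).
$$
A *star space* in $R_m$ is the sum of $Z_{\{m,m-1,1\}}$, $Z_{\{m,m-1,2\}}$, and one line in each $Z_{\{m,m-1,v\}}$ with $3\le v\le m-2$.

**Two limit spaces.** We use flowers with core $\{h,i,j\}$ whose petals are split into sets $I\ni1$ and $J\ni2$. A petal $v\in I$ has the slate $\{h,i,v\}$, and a petal $v\in J$ has the slate $\{h,j,v\}$. The petals $1$ and $2$ come first. Such a flower contributes the whole blocks of $\{h,i,1\}$ and $\{h,j,2\}$, and one line in each of its other blocks. We close it in one of two ways.

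* **Type A.** For $\eta=a_h+a_i+a_j$, the closing vector is $q|_{\{h,i,j\}}-\sum_{v\in I,\,v'\in J}q|_{\{h,v,v'\}}$.
* **Type B.** For $\eta=a_j-a_i$, the closing vector is $\sum_{v\in I}q|_{\{h,j,v\}}-\sum_{v\in J}q|_{\{h,i,v\}}$.

In both cases, the coordinates of $q$ take three values that are general subject to having sum zero. A triple has sum zero exactly when it contains each value once. This determines $\mathcal T$ and gives the two formulas.

**Lemma B.1.** *If $2\le b\le m-3$, there are $b$ independent limit spaces for $V_m$ contained in $R_m$. If $b\le m-4$, they can be chosen so that their sum meets a given star space only in zero.*

*Proof.* Arrange $3,\dots,b+2$ in a cycle, and let $i^+$ be the successor of $i$. For each $i$ in the cycle, take a general space of type A with $h=m$, $j=i^+$ and $J=\{2\}$. Name a triple containing $m$ by its other two items. The $i$th space is spanned by:

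* the whole blocks $\{i,1\}$ and $\{i^+,2\}$;
* a general line in each block $\{i,v\}$ with $v\notin\{1,2,i,i^+\}$;
* a closing vector with a general component in the block $\{i,i^+\}$, and all its other components in blocks containing $2$.

Consider a linear relation among these generators and those of the star space, if one is given. Exactly two generators have a component in the block $\{i,i^+\}$. One is the $i$th closing vector. The other belongs to the space $i^+$: it spans one of its lines if $b\ge3$, and is its closing vector if $b=2$. The two components are independent, because their parameters are chosen independently. So no closing vector occurs in the relation.

Each remaining generator lies in a single block. A block containing $1$ or $2$ is used by at most one space. Any other block receives at most two lines, from different spaces, and at most one of them comes from the star space. These lines are independent for general parameters. So the relation is trivial. ∎

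**Multiples of three.** Suppose that $3\mid m$ and $m\ge6$. Fix a limit space $B_{m+1}$ for $V_{m+1}$ of type B, with
$$
(h,i,j)=(m,m-1,m+1),\qquad |I|=2m/3-2,\qquad |J|=m/3.
$$
Its restriction $\Xi_m$ to $V_m$ has dimension $|I|+2=2m/3$ and lies in a star space of $R_m$. The kernel $B_{m+1}\cap R_{m+1}$ of this restriction has dimension $|J|+1=m/3+1$ and lies in a star space of $R_{m+1}$.

Let $U_m\subset V_m$ be the annihilator of $\Xi_m$ when $3\mid m$, and let $U_m=V_m$ otherwise. In all cases $V_{m-1}\subseteq U_m$ and $\dim U_m=mk_m+1$.

**Proposition B.2.** *For every $m\ge4$, Assumption 1 holds with $U_m$ in place of $V$ and $k=k_m$.*

This implies Assumption 1 for $V_m$. Together with Theorem 3.1, it proves Theorem 4.1.

*Proof.* We use induction on $m$.

**Case $m=4$.** Use the coordinates $b_j=a([4]\setminus\{j\})$, with indices modulo $4$. The space $V_4$ is spanned by $1$ and the functions
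$$
F_{\chi,c}=\sum_{j}\chi^j\sum_{g=1}^3c_g\frac{b_{j+g}}{b_j},
$$
where $\chi^4=1$ and $c(t)=c_1t+c_2t^2+c_3t^3$ satisfies $c(1)=0$. At the point $b_j=\omega^j$, with $\omega^4=1$,
$$
b_l\,\partial_{b_l}F_{\chi,c}=\chi^l\big(c(\omega/\chi)-c(\omega)\big).
$$
Take the two points $\omega=1$ and $\omega=\mathrm i$, where $\mathrm i^2=-1$. The conditions separate according to $\chi$.

For $\chi\ne1$, they read $c(1/\chi)=0$ and $c(\mathrm i/\chi)=c(\mathrm i)$. Together with $c(1)=0$ and $\sum_{t^4=1}c(t)=0$, they force $c=0$ for each of the three values of $\chi$.

For $\chi=1$, only the values impose conditions. They force the constant term to vanish and $c(\mathrm i)=0$. So the common kernel is spanned by $F_{1,c}$ with $c(t)=t(t-1)(t-\mathrm i)$. Since $\dim V_4=9$, the eight conditions are independent.

In logarithmic coordinates, the Hessian of $F_{1,c}$ at $b=(1,1,1,1)$ is circulant. Modulo scaling, its eigenvalues are $-c(t)-c(1/t)$ for $t=-1,\mathrm i,-\mathrm i$. None of them is zero.

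**Case $m\ge5$: independence.** We choose $b$ limit spaces by Lemma B.1, independent of the following additional space.

| $m \bmod 3$ | $b$ | Additional space |
|---|---|---|
| $2$ | $2(m-2)/3$ | $0$ |
| $0$ | $2(m-3)/3$ | $\Xi_m$, of dimension $2m/3$ |
| $1$ | $(2m-5)/3$ | $B_m\cap R_m$, of dimension $(m+2)/3$ |

The lemma applies because $2\le b\le m-3$ in the first row and $2\le b\le m-4$ in the other two. The new components are these $b$ spaces, together with $B_m$ in the last row. In each row there are $k_m-k_{m-1}$ of them.

Let $F\subseteq R_m$ be the sum of the $b$ spaces and the additional space. Its dimension is $2m(m-2)/3$ in the first two rows and $2(m-1)^2/3$ in the last. In each case
$$
\dim F=\dim R_m-k_{m-1}.
$$

For the other components, take $k_{m-1}$ general points $a^r$. The vectors $\partial_{a_m}x(a)$ span $R_m$ as $a$ varies, so their values at these points complete $F$ to $R_m$. Hence a function in $U_m$ that satisfies all the conditions lies in $V_{m-1}$. In fact it lies in $U_{m-1}$, because in the last row $B_m$ restricts to $\Xi_{m-1}$.

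By induction, the common kernel is therefore spanned by one function $f^0\in U_{m-1}$. Its Hessian in the first $m-1$ scores, modulo scaling, is nonsingular at each $a^r$. Since $\dim U_m=mk_m+1$, the $mk_m$ conditions are independent.

**Case $m\ge5$: the Hessian.** Apply Lemma A.1 to $U_m$ and $k_m$. By approximating the limit spaces, we find general points $(\mathbf a_\nu,f_\nu)\in E$ such that $f_\nu\to f^0$ and the first two points of $\mathbf a_\nu$ tend to $a^1$ and $a^2$. As a function of all $m$ scores, $f^0$ has a Hessian of corank one at $a^1$. So $\gamma\le1$.

Suppose that $\gamma=1$. Normalize $a_1=1$ and write $a'=(a_2,\dots,a_{m-1})$. Near $a^r$, for $r=1,2$, the implicit function theorem describes $\{\partial_{a'}f_\nu=0\}$ as a graph $a'=\varphi_{r,\nu}(a_m)$ over a fixed disc. The maps $\varphi_{r,\nu}$ converge uniformly to a constant.

The curve germ $\Gamma_r$ of Lemma A.1 lies in this graph. By analytic continuation, the space $\Lambda_\nu$ contains the evaluations at all points of the graph. Passing to a subsequence, we obtain a space $\Lambda\subseteq U_m^*$ of dimension $2k_m$ that contains the evaluations along the two lines through $a^1$ and $a^2$ on which only $a_m$ varies.

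On each of these lines, the poles $a_m=-a^r_i-a^r_j$ are distinct. Taking residues shows that $\Lambda$ contains the restriction to $U_m$ of
$$
(a^r_i,\ a^r_j,\ -a^r_i-a^r_j)\in Z_{\{i,j,m\}}
$$
for all $i<j<m$ and $r=1,2$. These vectors span $R_m$. Since $U_m$ has codimension at most $2m/3$ in $V_m$,
$$
(m-1)(m-2)-\tfrac23m\le2k_m\le\tfrac23(m-1)(m-2).
$$
This says $(m-1)(m-2)\le2m$, which is false for $m\ge5$. Hence $\gamma=0$. ∎

### B.2 Slates of arbitrary size

Fix $s$ and let $n\to\infty$. Put $d=s-1$ and $N=\binom ns$. We treat both kinds of weights together. It suffices to take the largest admissible $k$, namely $\lfloor M/n\rfloor$ for unknown weights and $\lfloor(M-1)/(n-1)\rfloor$ for known weights. Uniformly in the family of smaller slates,
$$
k=(1+o(1))\,dN/n=\Theta(n^d),\qquad k\le\binom nd .
$$

#### B.2.1 The reserved slates

**Lemma B.3.** *There is a family of $s$-slates, with each item in $O(1)$ of them, and a space $W_0\subset V$ with the following properties. The space $W_0$ has a basis consisting of $1$ and $n$ functions $\ell/a(S)$, one or two for each slate of the family. At some $p\in X$, the space $T(p)$ imposes $n$ independent conditions on $W_0$, and their kernel is spanned by a function with a nonsingular Hessian at $p$.*

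*Proof.* Write $n=2h-1+e$ with $e\in\{1,2\}$. Name the items $1,\dots,h$, $v_1,\dots,v_{h-1}$ and $t_1,\dots,t_e$. Take the following slates:

* $Q_i=D_i\cup\{v_i\}$ for $1\le i<h$, where $D_i\subset[h]$ is a run of $d$ consecutive items containing $i$ and $i+1$;
* $Q'_j=D'_j\cup\{t_j\}$ for $1\le j\le e$, where $D'_j\subset[h]$ has size $d$, and $1,h\in D'_1$;
* $Q'_0=D'_0\cup\{t_1,\dots,t_e\}$, where $D'_0\subset[h]$ has size $s-e$ and differs from $D'_1$.

Put $u_i=1/a(Q_i)$ and $y_j=a(Q'_j)$. Then $y_0-\sum_{j\ge1}y_j$ is a nonzero linear form in $a_1,\dots,a_h$. Choose a general $p$, put $b_i=a_i/p_i$ and $\pi_j=y_j(p)$, and normalize $b_1=1$. The functions $b_2,\dots,b_h$, $u_1,\dots,u_{h-1}$ and $y_1,\dots,y_e$ are coordinates near $p$.

Let $\ell_1=b_1+\kappa(b_h-b_1)$, with $\kappa$ to be chosen. For $j\ne1$, let $\ell_j=b_i$ for some $i\in D'_j$. Define
$$
W_0=\operatorname{span}\big(1,\ u_ib_i,\ u_ib_{i+1},\ \ell_j/y_j:\ 1\le i<h,\ 0\le j\le e\big).
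$$
There are $2(h-1)+e+1=n$ nonconstant generators. Their differentials at $p$ span those of the ratios $b_{i+1}/b_i$, then those of the $u_i$, and then those of the $y_j$. So $T(p)$ imposes $n$ independent conditions.

Let $g=\sum_{j\ge1}\pi_j^2\ell_j/y_j-\pi_0^2\ell_0/y_0$. This function does not involve $u$, and its $y$-derivatives vanish at $p$. Its Hessian in $y$ has entries $2\delta_{jl}/\pi_j-2/\pi_0$, and is nonsingular because $\pi_0\ne\sum_{j\ge1}\pi_j$.

Write $dg(p)=\sum_i\mu_i\,d(b_{i+1}-b_i)$. Each $\mu_i$ equals $\kappa\pi_1$ plus a term independent of $\kappa$, so we can choose $\kappa$ with all $\mu_i\ne0$. The function
$$
f=g-g(p)-\sum_i\mu_i\frac{u_i}{u_i(p)}(b_{i+1}-b_i)\in W_0
$$
satisfies $f(p)=0$ and $df(p)=0$. In its Hessian, the $(u,u)$ and $(u,y)$ parts vanish, while the $(u,b)$ and $(y,y)$ parts are invertible. So the Hessian is nonsingular. ∎

The conclusion at $p$ also holds for all subspaces sufficiently close to $W_0$. Call the slates of Lemma B.3 *reserved*. Give every slate $S$ a capacity of $|S|-1$ *units*, and set aside one unit for each nonconstant generator of $W_0$. This leaves $M-n$ units.

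#### B.2.2 Packing the flowers

A flower uses $\dim P_j$ units of its slate $S_j$. For unknown weights, each flower also has a *closing slate* $S_0$ of size $s$ inside its core, and uses one unit of it.

**Lemma B.4.** *For large $n$ there are $k-1$ flowers with the following properties.*

1. *The indicator vectors of the slates used by a flower span no other slate's indicator vector.*
2. *No slate is used beyond its remaining capacity.*
3. *On each slate, at most one flower uses more than one unit. Every slate $S_j$ on which a flower uses one unit, for $j\geq1$, is disjoint from that flower's closing slate.*
4. *Each flower uses at most one unit on the reserved slates in total.*

*Proof.* **Step 1: random choices.** Put $\delta=10^{-5}/s$. For each $r=2,\dots,k$, take an independent uniformly random ordering of $[n]$. Its first $\lfloor\delta n\rfloor$ items form the core $C_r$, and its next $\lfloor n/100\rfloor$ items form the *pool*. A *window* is a set of $d$ consecutive items of the core.

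Independently, declare each $s$-slate *free* with probability $0.99$. Otherwise let it be *owned* by a uniformly random one of its $d$-subsets.

By Chernoff and Hoeffding bounds and a union bound over polynomially many events, the following hold with probability tending to one.

* **(R1)** Every $d$-set lies in at least $0.98n$ free slates. At least half of the $s$-subsets of each core are free. For $v\notin C_r$, at least half of the $s$-slates $D\cup\{v\}$ with $D\subset C_r$ are free.
* **(R2)** Each window $D$ of $C_r$ owns at least $9\delta n$ slates $D\cup\{v\}$ with $v$ in the pool of $r$. No $d$-set occurs as a window more than $2\delta n$ times.
* **(R3)** Each item $v$ lies outside both core and pool for at least $0.98k$ indices $r$. For each $D\not\ni v$ with $|D|\le d$, at least $\delta^dk/2$ of these indices have $D\subset C_r$.
* **(R4)** $|C_r\cap C_{r'}|=(\delta^2+o(1))n$ for all $r\ne r'$.

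In (R2), the first mean is $(10+o(1))\delta n$, and the second is at most $\delta nk/\binom nd\le\delta n$. Fix an outcome with these properties.

**Step 2: anchors and closing slates.** For each $r$ and each window $D$ of $C_r$, in order, choose a pool item $v$ not yet used by $r$ such that $D\cup\{v\}$ is owned by $D$, unreserved and not chosen before. At most $3\delta n+O(1)$ of the $9\delta n$ candidates are excluded, so this is possible.

Call these slates *anchors*. They are the first slates of the flower, and they cover the core as required. The first anchor uses $d$ units and each later anchor uses two. Every further petal will use one unit.

For unknown weights, choose distinct, free, unreserved closing slates $S_0^r\subset C_r$ one after another. We require that no window of $C_r$ contain two items of $S_0^r$. We also avoid every item that already lies in at least $k/\sqrt n$ closing slates; there are at most $s\sqrt n$ such items. These requirements exclude $o(n^s)$ of the $\Theta(n^s)$ candidates from (R1). For known weights, put $S_0^r=\emptyset$.

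**Step 3: a bipartite graph.** A *slot at $v$* is a pair $(r,v)$, where $v$ is a petal of flower $r$ that has no slate yet. Join it to the remaining units of every slate $S\ni v$ with $S\setminus\{v\}\subseteq C_r\setminus S_0^r$. By (R3), a unit of $S$ has $\Omega(k)$ adjacent slots at each $v\in S$.

There are $O(n^{d-1})=o(k)$ remaining units on reserved slates and on slates of size at most $s-2$. Assign all of them greedily to adjacent slots from distinct flowers, and delete these units and slots.

The units now outnumber the slots by $M-kn$ for unknown weights, and by $M-1-k(n-1)$ for known weights. This surplus lies between $0$ and $n$. Discard it arbitrarily. For some $\beta=\beta(s)>0$, the remaining graph has these properties.

* **(G1)** Each item has between $0.97k$ and $k$ slots. Each slot has at least $\beta k$ neighbors. Each unit of $S$ has at least $\beta k$ neighbors at each $v\in S$.
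* **(G2)** For each item $v$, only $o(k)$ units of the free slates containing $v$ have been removed.
* **(G3)** For fixed $\epsilon>0$, any set of at least $\epsilon k$ slots at $v$ is adjacent to all but $o(k)$ of the remaining units on slates containing $v$.

Properties (G1) and (G2) follow from (R1), (R3) and the choice of closing slates. For (G3), choose a uniformly random $d$-set $D\not\ni v$, and count the given slots $(r,v)$ with $D\subseteq C_r\setminus S_0^r$. If there are $t\ge\epsilon k$ slots, this count has mean $(\delta^d+o(1))t$. By (R4), its variance is $o(t^2)$. By Chebyshev's inequality, it vanishes for only $o(n^d)$ sets $D$. The smaller slates containing $v$ carry $O(n^{d-1})$ units. This proves (G3).

**Step 4: Hall's condition.** Suppose that the graph has no perfect matching, and write $\mathcal N$ for neighborhoods. By Hall's theorem, some set $A$ of slots has $|A|>|\mathcal N(A)|$. The set $B$ of units outside $\mathcal N(A)$ then has $|B|>|\mathcal N(B)|$.

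Put $\epsilon=\beta/(100s)$. Let $I$ be the set of items with at least $\epsilon k$ slots in $A$, and let $\theta=|I|/n$. By (G1), at most $s|\mathcal N(A)|/(\beta k)$ items have any slot in $A$. So $|A|\le k|I|+0.01|\mathcal N(A)|$, and therefore
$$
0.99\,|\mathcal N(A)|<k|I|. \tag{4}
$$

Suppose first that $\theta\le0.9$. The fraction of $d$-sets meeting $I$ is at least $1-(1-\theta)^2\ge1.1\theta$. By (R1) and the inequality $\binom nd n/s\ge N$, at least $1.07\theta N$ free slates meet $I$. Properties (G2) and (G3) give
$$
|\mathcal N(A)|\ge1.07\,d\theta N-o(k)|I|=(1.07-o(1))\,k|I|,
$$
which contradicts (4).

Now suppose that $\theta>0.9$. Let $J$ be the set of items that lie in the slates of more than $\epsilon k$ units of $B$. By (G3), $J$ is disjoint from $I$, so $|J|<0.1n$. Also by (G3), fewer than $\epsilon k$ slots at an item of $J$ lie outside $\mathcal N(B)$. Hence $|\mathcal N(B)|\ge0.96k|J|$.

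By (G1), at most $|\mathcal N(B)|/(\beta k)$ items lie in the slate of some unit of $B$. So at most $0.01|\mathcal N(B)|$ units of $B$ belong to slates not contained in $J$. The slates inside $J$ carry at most
$$
d\binom{|J|}s+d\binom{|J|}d\le(0.01+o(1))\,k|J|
$$
remaining units. Thus $|B|\le0.03|\mathcal N(B)|$, again a contradiction.

So a perfect matching exists. It assigns a slate to every remaining petal, and properties 2, 3 and 4 hold by construction.

**Step 5: property 1.** Suppose that a slate $S$ satisfies $\mathbf 1_S=\sum_{j\ge1}\mu_j\mathbf 1_{S_j}+\lambda\mathbf 1_{S_0}$ for one of the flowers, with $\lambda=0$ for known weights. The petal coordinates show that $\mu_j\in\{0,1\}$. It follows that $\lambda$ is an integer.

If $\lambda<0$, each item of $S_0$ lies in at least $|\lambda|$ slates with $\mu_j=1$. These slates are anchors, and each contains at most one item of $S_0$. So $|S|\ge|\lambda|s^2-|\lambda|s>s$, which is impossible.

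If $\lambda\ge0$, then $S$ is a disjoint union of slates used by the flower. At most one of those has size less than $s-1$, so any two have total size greater than $s$. Hence $S$ is one of them. ∎

#### B.2.3 Proofs of Theorems 4.2 and 4.3

Apply Lemma 3.3 to the flowers of Lemma B.4. For unknown weights take $\eta=a(S_0)$; property 1 gives $\mathcal T=\{S_0\}$. Each resulting limit space is a direct sum of subspaces of blocks.

When a flower uses one unit of $S$, its line is spanned by $q|_S$. By property 3, this is a general vector of $Z_S$, since the only constraint on the core coordinates is $q(S_0)=0$. Different flowers have independent parameters. So each block receives at most one subspace of dimension greater than one, together with independent general lines, within its capacity. It follows that the $k-1$ limit spaces are independent for general parameters.

By property 4, the lines in the reserved blocks can be varied independently of one another. Their number in each block is at most the dimension of the annihilator of $W_0$ there. We may therefore choose them close to independent lines that annihilate $W_0$. Then some space $W$ close to $W_0$, spanned by functions of the reserved slates, is annihilated by all $k-1$ limit spaces.

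By Lemma B.3, $T(p)$ imposes $n$ independent conditions on $W$, and their kernel contains a function with a nonsingular Hessian at $p$. In particular, $T(p)$ is independent of the limit spaces. Taking $a^1=p$ proves Assumption 1 for unknown weights and Assumption 1° for known weights.

Theorem 4.2 now follows from Theorem 3.1.

For Theorem 4.3, we also need Assumption 2. It follows from Assumption 1 with $k=2$ for the $s$-slates on $n-s+1$ items. We have just proved this for large $n$, so Theorem 3.2 gives part 1 after enlarging $n_0(s)$. For $s=3$ and $n\ge6$, Proposition B.2 supplies both Assumption 1° and Assumption 2, which gives part 2. ∎
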